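\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Wasserstein Barycenters of Images on Time-Varying Networks\\
with One Number per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-varying network with condition number $\chi$ can approximate a
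Wasserstein barycenter to accuracy $\eps$ in about $\chi/\eps$ rounds if every
message carries a whole histogram. We ask how far the messages can be shortened
without losing this rate. For planar images and the squared Euclidean cost, one
number of logarithmic length per message is enough at any resolution, and the
rate changes only by logarithmic factors. More generally, for arbitrary measures
on $[0,1]^k$, $k\ge2$, and the cost $\|x-y\|^s$, $1\le s\le2$, we give a
deterministic method whose entire communication consists of $\tO(\eps^{-k/s})$
sums of scalars. This is optimal up to logarithms, since $\Omega(\eps^{-k/s})$
bits are needed to describe the answer. It improves the best earlier bound known
to us by a factor $1/\eps$. The result follows from a general method for sums of
monotone convex functions, in which each coordinate is communicated at its own
frequency and the error does not depend on Lipschitz constants.
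\end{abstract}

\noindent\textbf{Keywords:} distributed optimization, Wasserstein barycenter,
time-varying networks, communication complexity, multiscale methods

\section{Introduction}

Optimal transport compares two distributions by the cost of moving one onto the
other. The corresponding mean, the Wasserstein barycenter (WB) \cite{AC},
averages images while respecting their geometry. When the images belong to
different devices, the barycenter has to be found by exchanging messages.
Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev \cite{Y} studied this
task on networks whose links change over time, with satellites observing a common
area as an example. They modify the dual method ADOM \cite{ADOM} and state the
rate $\cO(\chi\eps^{-1}\ln\eps^{-1})$, where $\chi$ is the condition number of
the network and the constant depends on the size of the problem.

In each iteration of that method, each device transmits vectors with one entry
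per pixel. A satellite therefore sends the equivalent of about $\chi/\eps$
pictures in order to learn a single picture. This suggests a question:
\emph{how short can the messages be if the rate $\chi/\eps$ is to be kept?}

We show that for images a message can be a single number. The reason is that the
dual potentials of the WB problem are semiconcave, so their fine details need to
be reconciled much less often than their coarse shape. In the plane there are
about $h^{-2}$ details of scale $h$, and we reconcile each about $h^2/\eps$
times. Every scale then costs about $1/\eps$ numbers in total.

\subsection{Related work}

Accelerated decentralized methods for the WB problem on fixed networks were
developed in \cite{DDGUN,K19}. For histograms with $d$ entries, Dvinskikh and
Tiapkin \cite{DT} obtained $\tO(1/\eps)$ iterations with only logarithmic
dependence on $d$. An iteration requires $\tO(1)$ sums of $d$-vectors over the
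input measures, which gives $\tO(d/\eps)$ sums of scalars. This is the best bound
on the total communication that we know in the literature. For general non-smooth
problems on time-varying networks, $\chi/\eps$ is the optimal number of rounds of
first-order methods \cite{KBGF}, again with full vectors as messages.

The works closest to our question are \cite{Staib}, where workers send sampled
indices to a server, and \cite{KUGD}, where dual gradients are quantized by
sampling. Both shorten the messages at the price of stochastic noise, and neither
shows that the total communication can be as small as the answer. The recent
method \cite{Free} uses movable atoms and has stationarity guarantees. The bit
complexity of general convex optimization has been studied since \cite{TL};
see \cite{Gh} for recent results.

Our construction borrows several ideas. The local step resembles ADMM for the
sharing problem \cite{Boyd}. Its penalties are scaled by exponential weights
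with a varying temperature \cite{CBL}. Coupling such weights with a quadratic
term is the idea behind Sherman's area-convex regularizer \cite{Sh,JT}.
Evaluating parts of a problem at different frequencies is known from gradient
sliding \cite{Lan}. We expand potentials in the hierarchical basis \cite{Ys}, and
Lemma~\ref{lem:trunc} was suggested by Ilmanen's insertion lemma, see \cite{Be}.
Semiconcavity is also what determines the sample complexity of optimal transport
with smooth costs \cite{MNW}.

\subsection{Our contributions}

Three obstacles stand between the count above and an algorithm.
\begin{itemize}
\item (Different frequencies) All scales interact through the non-smooth local
functions, yet each must converge at the rate $1/N$ in its own number $N$ of
updates.
\item (Unknown masses) The barycenter may be singular, so the appropriate step
size differs between locations and is not known in advance.
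\item (Kinks) Semiconcavity bounds a detail of scale $h$ by $h^2$ from one side
only. Near a kink of a potential the detail can be of order $h$.
\end{itemize}
Theorem~\ref{th:general} gives a general method that handles different
frequencies, unknown magnitudes of the solution and one-sided bounds on
subgradients. Theorem~\ref{th:wb} applies it to the WB problem in dimension $k$
and needs $\tO(\eps^{-k/s})$ scalar sums. A grid that guarantees accuracy $\eps$
has $d\asymp\eps^{-k/s}$ points, so the bound $\tO(d/\eps)$ becomes $\tO(d)$. We
assume no upper or lower bounds on the densities of the inputs.
Theorem~\ref{th:lower}, an elementary counting argument, shows that no protocol
can do polynomially better.

\paragraph{Paper organization}
Section~\ref{sec:dec} describes the communication model. Section~\ref{sec:main}
contains the general method, and Section~\ref{sec:wb} contains the results on
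barycenters. Section~\ref{sec:comp} compares the bounds and lists their
limitations. The theorems are proved in the Appendices.

\paragraph{Notation}
There are $m\ge2$ nodes, and $d$ is the number of shared variables. For a finite
set $V$, the simplex of probability vectors on $V$ is $S_1(V)$. The norm
$\|\cdot\|$ is Euclidean, and inequalities and minima of vectors are taken
entrywise. We let $\eps\in(0,1)$ and $L=\ln(2m/\eps)$. Constants in $\cO_k$ and
$\Omega_k$ depend only on $k$. The symbol $\tO$ also hides logarithmic factors.

\section{Decentralized optimization}\label{sec:dec}

\subsection{Time-varying communication network}

In round $n$ the nodes form a connected graph, and each node sends a finite
string of bits to its neighbors. As in \cite{Y}, the graph comes with a symmetric
positive semi-definite matrix $W_n\in\R^{m\times m}$, for instance its Laplacian.
Off-diagonal entries of $W_n$ vanish outside the edges, its kernel is spanned by
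$\one$, and each node knows its own row.

\begin{assumption}\label{as:net}
The positive eigenvalues of all $W_n$ lie in an interval
$[\lambda_{\min}^+,\lambda_{\max}]\subset(0,\infty)$. The nodes know this
interval and $m$. We put $\chi=\lambda_{\max}/\lambda_{\min}^+$.
\end{assumption}

We count only communication. Local computations are assumed to be exact.

\subsection{Scalar sums}

Our method has $m+1$ \emph{agents}. Agents $1,\dots,m$ are the nodes. Agent $0$
has only public data, and all nodes simulate it in the same way. The agents have
weights $\omega_0=1$ and $\omega_1=\dots=\omega_m=1/m$.

They communicate through one operation. Fix a precision $\zeta\in(0,1/50]$. If
agent $i$ holds a number $b_i\in[-m^2,m^2]$, then a \emph{scalar sum} gives all
nodes the same number $\Sum(b_i)$, which satisfies
\begin{equation}\label{eq:sum}
0\le \Sum(b_i)-\sum_{i=0}^m\omega_ib_i\le\zeta .
\end{equation}
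The following fact is standard; Appendix~\ref{app:sum} includes a proof.

\begin{lemma}\label{lem:sum}
Under Assumption~\ref{as:net}, a scalar sum can be computed deterministically in
$\cO(\chi\ln(m/\zeta))$ rounds, each message being one number with
$\cO(\ln(m\chi/\zeta))$ bits. On a fixed network with a given spanning tree,
$\cO(\ln(m/\zeta))$ bits per tree edge suffice.
\end{lemma}

\section{Main results}\label{sec:main}

Let $V$ be a set of $d$ coordinates. Agent $i$ holds a nonempty closed convex
subset $Z_i$ of a Euclidean space, a continuous concave function
$h_i\colon Z_i\to\R$ with bounded superlevel sets, and an affine map
$\sigma_i\colon Z_i\to\R^V_+$. We consider the problem
\begin{equation}\label{eq:general}
\min_{\mu\in\R_+^V}\ \Phi(\mu)=\sum_{i=0}^m\omega_i\varphi_i(\mu)-\ip{\one}{\mu},
\qquad
\varphi_i(\mu)=\sup_{z\in Z_i}\bigl\{h_i(z)+\ip{\mu}{\sigma_i(z)}\bigr\}.
\end{equation}
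Each $\varphi_i$ is convex and nondecreasing, and may take the value $+\infty$.
It helps to read $v\in V$ as a good with unit demand, $\sigma_{iv}(z)$ as the
amount supplied by agent $i$, and $\mu_v$ as the price.

Algorithm~\ref{alg} gives agent $i$ a quota $a_{iv}$ for each good and pays it
according to the concave $C^1$ function
\[
r(w)=2w-w^2/2\quad(w\le2),\qquad r(w)=2\quad(w\ge2).
\]
Supply beyond twice the quota earns nothing and is not reported. The public
variable $\tau_v$ sets the scale of the price, and $\nu_v$ is a soft minimum of
the cumulative prices of the agents at temperature $\tau_v$. The factor
$\kappa_v$ cancels the first-order effect of changing this temperature. Good $v$
is updated $N_v$ times.

\begin{theorem}\label{th:general}
Let the numbers $N_v$, $v\in V$, be powers of two, let $\tau^0>0$ and
$\zeta\in(0,1/50]$, and put $\alpha=8+2\ln^2m$. Algorithm~\ref{alg} uses
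$3\sum_vN_v$ scalar sums. All nodes obtain the same $\hat\mu\in\R^V_+$, and for
every $\mu\in\R_+^V$
\begin{equation}\label{eq:rate}
\Phi(\hat\mu)\le\Phi(\mu)+\sum_{v\in V}
\left(\frac{8\alpha\mu_v\ln(1+16\mu_v/\tau^0)+2\alpha\tau^0}{N_v}
+43\zeta\mu_v\right).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
Small values of $\tau^0$ and $\zeta$ cost only logarithmic factors, so the error
is essentially $\tO(\sum_v\mu_v/N_v)$. It does not depend on the size of the maps
$\sigma_i$, that is, on the Lipschitz constants of the functions $\varphi_i$.
\end{remark}

\begin{algorithm}[ht]
\caption{Multirate quota method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $(N_v)_{v\in V}$, $\tau^0$, $\zeta$; put
$T=\max_vN_v$ and $\alpha=8+2\ln^2m$
\State for all $i,v$ set $a_{iv}=\frac12$, \ $\tau_v=\tau^0$, \
$\nu_v=-\tau^0\ln2$, \ $\kappa_v=1+\frac{\ln2}{\alpha}$
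\For{$t=1,\dots,T$}
\State each agent finds $z_i^t\in\argmax_{z\in Z_i}\bigl\{h_i(z)+
\sum_v\frac{\kappa_v\tau_v}{8}\,a_{iv}\,r(\sigma_{iv}(z)/a_{iv})\bigr\}$
\label{line:local}
\State $\delta^t_{iv}=\min\{\sigma_{iv}(z_i^t)/a_{iv},\,2\}-1$ for all $i,v$
\For{each $v$ such that $T/N_v$ divides $t$}
\State $\delta_i=$ the mean of the last $T/N_v$ values $\delta^{t'}_{iv}$
\State $\gamma=\bigl(\Sum(a_{iv}\delta_i)+40\zeta\bigr)/(8\alpha)$
\State $\tilde a_i=\bigl(a_{iv}e^{\kappa_v\delta_i/8}\bigr)^{1+\gamma}$; \quad
$S=\Sum(\tilde a_i)$; \quad $a_{iv}\gets\tilde a_i/S$
\State $\nu_v\gets\nu_v+\frac{\kappa_v\tau_v}{8}-\frac{\tau_v}{1+\gamma}\ln S$;
\quad $\tau_v\gets\frac{\tau_v}{1+\gamma}$
\State $\kappa_v\gets1-\Sum(a_{iv}\ln a_{iv})/\alpha$
\EndFor
\EndFor
\State \textbf{output:} $\hat\mu_v=\max\{0,\ \nu_v-\tau_v\ln m\}/N_v$
\end{algorithmic}
\end{algorithm}

The simplest special case, with equal frequencies, is a packing linear program.

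\begin{corollary}\label{cor:lp}
Let $A\in\R_+^{m\times d}$ have no zero column. With suitable parameters,
Algorithm~\ref{alg} finds a feasible point of
$\max\{\ip{\one}{\mu}\mid A\mu\le\one,\ \mu\ge0\}$ with value at least $1-\eps$
times the optimum in $\cO(\alpha\eps^{-1}\ln(\alpha d/\eps))$ iterations. In each
iteration every row solves a one-dimensional problem.
\end{corollary}
\begin{proof}
For $i\ge1$ take $Z_i=[0,\infty)$, $h_i(z)=-z$ and $\sigma_{iv}(z)=A_{iv}z$. Take
$Z_0=\{0\}$, $h_0=0$ and $\sigma_0=0$. Then $\Phi(\mu)=-\ip{\one}{\mu}$ for
feasible $\mu$, and $\Phi(\mu)=+\infty$ otherwise. Let
$M=\max_v(\max_iA_{iv})^{-1}$. The optimum is at least $M$, and feasible points
satisfy $\mu_v\le M$. Apply \eqref{eq:rate} with $\tau^0=\eps M/(8\alpha d)$,
$\zeta=\eps/200$ and $N_v\ge16\alpha\eps^{-1}\ln(1+128\alpha d/\eps)$.
\end{proof}

The parallel width-independent solvers known to us need $\tO(\eps^{-2})$
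iterations \cite{MRWZ}. The dependence $1/\eps$ was obtained sequentially in
\cite{AO}, and with an extra width factor in \cite{BSW}. We have not surveyed
this literature fully, and Corollary~\ref{cor:lp} is not used below.

\section{Wasserstein Barycenter Problem}\label{sec:wb}

\subsection{Wasserstein distance and barycenter}

Fix $k\ge2$ and $s\in[1,2]$. We use the cost $c(x,y)=(\|x-y\|/\sqrt k)^s$, which
is at most $1$ on the cube $[0,1]^k$. For probability measures $p,q$ on the cube,
let $\cW(p,q)$ be the minimum of $\E\,c(X,Y)$ over all couplings with $X\sim p$
and $Y\sim q$. Node $i$ holds an arbitrary probability measure $q_i$ on the cube,
and the WB problem is
\begin{equation}\label{eq:wb}
F^*=\min_pF(p),\qquad F(p)=\frac1m\sum_{i=1}^m\cW(p,q_i).
\end{equation}
A measure $p$ with $F(p)\le F^*+\eps$ is an \emph{$\eps$-barycenter}. Images with
the squared Euclidean cost correspond to $k=s=2$.

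\subsection{Multiscale reformulation}

Let $G_j=(2^{-j}\mathbb Z\cap[0,1])^k$, $V_0=G_0$, and
$V_j=G_j\setminus G_{j-1}$ for $j\ge1$. We put
\[
J=\lceil s^{-1}\log_2(2/\eps)\rceil,\qquad V=G_J,\qquad d=|V|,\qquad
\Lambda=J+2,\qquad \eta_v=\eta_j=2^{-sj}\ \ (v\in V_j).
\]
A point $v\in V_j$ with $j\ge1$ is the midpoint of two \emph{parents}
$v^\pm\in G_{j-1}$. They are obtained by adding $\pm2^{-j}$ to all coordinates of
$v$ that are odd multiples of $2^{-j}$. For $z\in\R^V$ define
\[
(Dz)_v=\begin{cases}z_v,&v\in V_0,\\
z_v-\frac12(z_{v^+}+z_{v^-}),&v\notin V_0,\end{cases}
\qquad\qquad
\sigma(z)_v=\frac1\Lambda\Bigl(1+\frac{(Dz)_v}{\eta_v}\Bigr).
\]
The vector $z$ is recovered from $Dz$ level by level, so $\sigma$ is an affine
bijection of $\R^V$. The potentials that we need lie in the polytope
\[
Z=\{z\in[0,1]^V\mid\sigma(z)\ge0\}.
\]
Let $f_i(p)=\cW(p,q_i)$ for $p\in S_1(V)$. Its conjugate is the unregularized
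version of the dual function used in \cite{Y}:
\[
f_i^*(z)=\max_{p\in S_1(V)}\{\ip pz-f_i(p)\}
=\int\max_{v\in V}\{z_v-c(v,y)\}\,dq_i(y).
\]
We define an instance of \eqref{eq:general} by
\begin{equation}\label{eq:inst}
\begin{aligned}
&Z_i=Z,&&h_i(z)=-f_i^*(z),&&\sigma_i(z)=\sigma(z)\qquad(i=1,\dots,m),\\
&Z_0=[0,1]^V,\quad&&h_0(\xi)=\min_{v\in V}\,(\sigma^{-1}(\xi))_v,\quad
&&\sigma_0(\xi)=\one-\xi.
\end{aligned}
\end{equation}
A price vector $\mu$ is turned into a measure by a linear program that involves
no private data:
\begin{equation}\label{eq:decode}
p(\mu)\in\argmin_{p\in S_1(V)}\ \max_{z\in Z}
\bigl\{\ip pz-\ip{\mu}{\sigma(z)}\bigr\}.
\end{equation}

\subsection{Resulting algorithm for the WB problem}

\begin{theorem}\label{th:wb}
Apply Algorithm~\ref{alg} to \eqref{eq:inst} with $\tau^0=\eps/(16\alpha d)$ and
$\zeta=\eps/(700\Lambda)$. For $v\in V_j$ let $N_v$ be the least power of two
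such that
\begin{equation}\label{eq:N}
N_v\ge32\alpha\Lambda^2\ln(1+16\Lambda/\tau^0)\,\frac{\eta_j}{\eps}.
\end{equation}
Then $p(\hat\mu)$ is an $\eps$-barycenter. The method performs $\cO_k(L^5/\eps)$
iterations, and its entire communication consists of
\[
\cO_k\bigl(L^6\,\eps^{-k/s}\bigr)\quad\text{scalar sums.}
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:wb}.
\end{proof}

\begin{corollary}\label{cor:net}
The nodes can deterministically compute a common $\eps$-barycenter with the
following resources.
\begin{enumerate}
\item Under Assumption~\ref{as:net} and for $k=s=2$: $\cO(\chi L^7/\eps)$ rounds,
each message being one number with $\cO(L+\ln\chi)$ bits.
\item Under Assumption~\ref{as:net} in general: $\cO_k(\chi L^6/\eps)$ rounds,
with $\tO(\eps^{1-k/s})$ such numbers per message on average.
\item On a fixed network with a given spanning tree: $\cO_k(L^7\eps^{-k/s})$ bits
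per tree edge in total.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:wb} with Lemma~\ref{lem:sum}. For the first and third
claims, compute the sums one at a time. For the second, update in parallel all
coordinates that are due in the same iteration.
\end{proof}

\begin{remark}
The same bounds hold if the inputs lie on a regular pixel grid and the barycenter
must lie on it too. After rescaling by a factor of at most $2$, the pixels form a
box in some $G_{J'}$. Run the method with $\min\{J,J'\}$ levels and project the
output onto the box. The projection maps grid points to pixels and increases no
transport cost.
\end{remark}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
Let $m\ge3$, and let $\eps$ be small enough in terms of $k$. Consider any
randomized protocol on any prescribed sequence of networks. Suppose that for all
finitely supported inputs node $1$ outputs an $\eps$-barycenter with probability
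at least $2/3$, and that everything it receives can be encoded by $B$ bits. Then
$B=\Omega_k(\eps^{-k/s})$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

A scalar sum, implemented as in Lemma~\ref{lem:sum}, delivers an integer with
$\cO(L)$ bits. Hence Theorem~\ref{th:wb} is optimal up to a power of $L$. In
particular, for images on networks of bounded degree, messages of logarithmic
length require $1/\eps$ rounds up to logarithms.

\section{Comparison with other methods}\label{sec:comp}

The table treats the case $k=s=2$ and omits logarithmic factors. The earlier
methods are run on a grid with $d\asymp1/\eps$ points. The sums in \cite{DT} are
computed by Lemma~\ref{lem:sum}. The rate of \cite{Y} is quoted without the
dependence of its constant on $m$ and $d$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Method & Rounds & Numbers per message & Numbers sent by a node\\
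\midrule
Modified ADOM \cite{Y} & $\chi/\eps$ & $1/\eps$ & $\chi/\eps^2$\\
Area convexity \cite{DT} & $\chi/\eps$ & $1/\eps$ & $\chi/\eps^2$\\
Algorithm~\ref{alg} & $\chi/\eps$ & $1$ & $\chi/\eps$\\
\bottomrule
\end{tabular}
\end{center}

The gain concerns communication only. For finitely supported inputs,
Line~\ref{line:local} is a convex quadratic program, which is more expensive than
the closed-form dual oracle of \cite{Y}. We prove optimality in $\eps$, but not
in $\chi$, in $k$ or in the power of $L$. The constants are large, and we report
no numerical experiments.

\appendix

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Node $i$ forms the integer $x^0_i=\lceil b_i/\zeta\rceil$, whose absolute value
is at most $K=m^2/\zeta+1$. The number $b_0+\frac\zeta m\sum_{i=1}^mx_i^0$
satisfies \eqref{eq:sum}, so it suffices to find $\sum_ix_i^0$ exactly. On a
tree, partial sums are passed to the root and the total is passed back.

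On a time-varying network, put $R=\lceil\chi\ln(8m^2K)\rceil$. In round $n$ each
node rounds $x_i^n$ to the nearest multiple $\hat x_i^n$ of $1/(4m^2R)$ and sends
it. The nodes then set $x^{n+1}=(I-W_n/\lambda_{\max})\hat x^n$. This symmetric
matrix fixes $\one$ and has norm at most $1-1/\chi$ on $\one^\perp$. If $\bar x$
is the mean of $x^0$, then
\[
\|x^R-\bar x\one\|\le(1-1/\chi)^R\sqrt m\,K+R\,\frac{\sqrt m}{8m^2R}
\le\frac1{4m}.
\]
Hence the integer nearest to $mx_i^R$ is the required total. All transmitted
numbers are $\cO(\sqrt mK)$, which gives the bound on their length. \qed

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

The first two subsections concern one coordinate $v$, and we drop its index. They
use nothing about the numbers $\delta_i^t$ except that they lie in $[-1,1]$. This
is why different coordinates may have different frequencies. Sums over $i$ run
from $0$ to $m$.

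\subsection{One update}

We mark the values after an update by $+$ and put
\[
A=\sum_i\omega_ia_i,\qquad \Delta=\sum_i\omega_ia_i\delta_i,\qquad
Q=\sum_i\omega_ia_i\delta_i^2,\qquad \Psi=\alpha\tau-\nu .
\]

\begin{lemma}\label{lem:step}
Throughout the algorithm $\tau>0$, $0<a_i\le m$, $1-2\zeta\le A\le1$ and
$\frac12\le\kappa\le\frac32$. The arguments of $\Sum$ lie in $[-m^2,m^2]$. Every
update satisfies
\begin{align}
\frac{\kappa\tau}8(1-\delta_i)&=(\nu^+-\tau^+\ln a_i^+)-(\nu-\tau\ln a_i),
\label{eq:price}\\
\frac{\kappa\tau}8(A-Q)&\le\Psi-\Psi^+,\label{eq:pay}\\
1-A-\Delta&\le8\alpha\ln(\tau^+/\tau)+43\zeta.\label{eq:short}
\end{align}
\end{lemma}

\begin{proof}
Initially $A=1$. Suppose that $\tau>0$, $a_i>0$ and $1-2\zeta\le A\le1$ before an
update. We prove the remaining claims and show that these three persist.

\emph{Ranges.} Since $\omega_i\ge1/m$, we have $a_i\le m$. The weights sum to
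$2$, so $H=\sum_i\omega_ia_i\ln a_i$ lies in $[-2/e,\ln m]$. By construction
$\kappa=1-\hat H/\alpha$ with $0\le\hat H-H\le\zeta$. Both $|H|$ and $|\hat H|$
are at most $1+\ln m\le\alpha/2$, so $\kappa\in[\frac12,\frac32]$. By the
Cauchy--Schwarz inequality, $\Delta^2\le Q\le1$. Further,
\begin{equation}\label{eq:gamma}
8\alpha\gamma=\Delta+\zeta',\qquad 40\zeta\le\zeta'\le41\zeta\le1,\qquad
|\gamma|\le\frac1{4\alpha}\le\frac1{32}.
\end{equation}
In particular $\tau^+>0$. Put $\theta=(1+\gamma)\kappa/8$. Then
$\theta\in[\frac1{17},\frac15]$ and
\[
\tilde a_i=a_i\exp(\gamma\ln a_i+\theta\delta_i).
\]
Thus $0<\tilde a_i\le2m$, and all arguments of $\Sum$ are in the stated range.

\emph{Expansion of the normalizer.} The function $g(x)=e^x-1-x$ is convex and
nonnegative. It satisfies $g(x)\le\frac12x^2e^{|x|}$ for all $x$ and
$g(x)\le x^2$ for $|x|\le1$. Therefore
\[
g(\gamma\ln a_i+\theta\delta_i)\le\tfrac12g(2\gamma\ln a_i)
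+\tfrac12g(2\theta\delta_i)
\le\gamma^2e^{2|\gamma\ln a_i|}\ln^2a_i+2\theta^2\delta_i^2 .
\]
The quantity $a_ie^{2|\gamma\ln a_i|}\ln^2a_i$ is at most $2a_i\ln^2m$ if
$a_i\ge1$, and at most $\sqrt{a_i}\ln^2a_i\le3$ if $a_i<1$. Its weighted sum is
thus at most $2\ln^2m+6\le\alpha$. We obtain
\begin{equation}\label{eq:exp}
0\le\sum_i\omega_i\tilde a_i-(A+\gamma H+\theta\Delta)
\le\alpha\gamma^2+2\theta^2Q .
\end{equation}
The left inequality gives
$\sum_i\omega_i\tilde a_i\ge1-2\zeta-\frac18-\frac15>\frac12$. By \eqref{eq:sum}
it follows that $a_i^+>0$ and $1-2\zeta\le A^+\le1$.

\emph{Cancellation of the first-order terms.} By \eqref{eq:gamma},
\[
\gamma\hat H=\alpha\gamma(1-\kappa)=\alpha\gamma-\frac\kappa8(\Delta+\zeta'),
\qquad
\theta\Delta=\frac\kappa8\Delta+\frac{\gamma\kappa}8\Delta .
\]
We insert this into the right inequality of \eqref{eq:exp}, using $A\le1$,
$\gamma H\le\gamma\hat H+\zeta$ and \eqref{eq:sum}. The terms $\kappa\Delta/8$
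cancel, and
\[
S-1\le\alpha\gamma-\frac{\kappa\zeta'}8
+\Bigl(\frac{\gamma\kappa\Delta}8+\alpha\gamma^2\Bigr)+2\theta^2Q+2\zeta .
\]
The bracket equals
\[
\frac{\kappa\Delta(\Delta+\zeta')+(\Delta+\zeta')^2}{64\alpha}
\le\frac{\frac32(Q+\zeta')+2(Q+\zeta')}{64\alpha}\le\frac{Q+\zeta'}{128}.
\]
Moreover, $2\theta^2+\frac1{128}\le\frac25\theta+\frac1{128}\le\theta$ and
$\frac{\zeta'}{128}+2\zeta\le\frac{\zeta'}{16}\le\frac{\kappa\zeta'}8$.
Consequently
\begin{equation}\label{eq:key}
\ln S\le S-1\le\alpha\gamma+\theta Q .
\end{equation}

\emph{The three relations.} Since $\tau=(1+\gamma)\tau^+$, we have
$\tau^+\ln a_i^+=\tau\ln a_i+\frac{\kappa\tau}8\delta_i-\tau^+\ln S$. Together
with $\nu^+=\nu+\frac{\kappa\tau}8-\tau^+\ln S$, this gives \eqref{eq:price}.
Next, \eqref{eq:key} and $\tau^+\theta=\kappa\tau/8$ yield
\[
\Psi-\Psi^+=\alpha\gamma\tau^++\frac{\kappa\tau}8-\tau^+\ln S
\ge\frac{\kappa\tau}8(1-Q),
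\]
which implies \eqref{eq:pay}. Finally,
$1-A-\Delta\le2\zeta+\zeta'-8\alpha\gamma$ and
$-\gamma\le-\ln(1+\gamma)=\ln(\tau^+/\tau)$. This proves \eqref{eq:short}.
\end{proof}

\subsection{One coordinate}

With the values of $a_i,\kappa,\tau$ used in Line~\ref{line:local} at iteration
$t$, define the marginal price and the reported supply of agent $i$ by
\[
\pi_i^t=\frac{\kappa\tau}8(1-\delta_i^t)\ge0,\qquad u_i^t=a_i(1+\delta_i^t).
\]

\begin{lemma}\label{lem:coord}
For each agent, $0\le\hat\mu\le\frac1T\sum_t\pi_i^t$. For every number $\mu\ge0$,
\[
\frac1T\sum_{t=1}^T\Bigl[\sum_i\omega_i\pi_i^tu_i^t
+\mu\Bigl(1-\sum_i\omega_iu_i^t\Bigr)\Bigr]
\le\hat\mu+\frac{8\alpha\mu\ln(1+16\mu/\tau^0)+2\alpha\tau^0}N+43\zeta\mu .
\]
\end{lemma}

\begin{proof}
The iterations split into $N$ windows of equal length, and $a_i,\kappa,\tau$ are
constant in each window. Over a window, the mean of $\pi_i^t$ is the left side of
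\eqref{eq:price}, and the mean of $1-\sum_i\omega_iu_i^t$ is the left side of
\eqref{eq:short}. The product
$\pi_i^tu_i^t=\frac{\kappa\tau}8a_i(1-(\delta_i^t)^2)$ is concave in
$\delta_i^t$. Hence the mean of $\sum_i\omega_i\pi_i^tu_i^t$ is at most the left
side of \eqref{eq:pay}.

Now let $\nu,\tau,a_i$ denote the final values. The expression $\nu-\tau\ln a_i$
vanishes at the start, so \eqref{eq:price} telescopes to
\[
\frac NT\sum_t\pi_i^t=\nu-\tau\ln a_i\ge\nu-\tau\ln m .
\]
The left side is also nonnegative, which proves the first claim.

The initial value of $\Psi$ is $(\alpha+\ln2)\tau^0\le2\alpha\tau^0$. Summing
\eqref{eq:pay} and \eqref{eq:short} over the windows bounds the left side of the
second claim by
\[
\frac1N\bigl[2\alpha\tau^0+\nu-\alpha\tau+8\alpha\mu\ln(\tau/\tau^0)\bigr]
+43\zeta\mu .
\]
Here $\nu\le N\hat\mu+\tau\ln m\le N\hat\mu+\alpha\tau/2$. It remains to check
that $8\mu\ln(\tau/\tau^0)-\tau/2\le8\mu\ln(1+16\mu/\tau^0)$. This is clear for
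$\mu=0$, and for $\mu>0$ the left side is largest at $\tau=16\mu$.
\end{proof}

\subsection{Combining the coordinates}

We restore the index $v$ and regard $\pi_i^t$ and $u_i^t$ as vectors in $\R^V$.
The maximum in Line~\ref{line:local} is attained, because $r$ is bounded on
$\R_+$ and $h_i$ has compact superlevel sets. Since $r'(w)=2-\min\{w,2\}$, the
derivative of the payment with respect to $\sigma_{iv}$ at $z_i^t$ is
$\pi_{iv}^t$. By first-order optimality, $z_i^t$ also maximizes the concave
function $h_i+\ip{\pi_i^t}{\sigma_i(\cdot)}$ over $Z_i$.

We have $u_i^t\le\sigma_i(z_i^t)$, and $\pi^t_{iv}=0$ wherever this inequality is
strict. Thus, for every $\mu\in\R^V_+$,
\[
\varphi_i(\pi_i^t)=h_i(z_i^t)+\ip{\pi_i^t}{u_i^t}
\le\varphi_i(\mu)-\ip{\mu}{u_i^t}+\ip{\pi_i^t}{u_i^t}.
\]
The function $\varphi_i$ is nondecreasing and convex, so the first claim of
Lemma~\ref{lem:coord} gives
$\varphi_i(\hat\mu)\le\frac1T\sum_t\varphi_i(\pi_i^t)$. Therefore
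\[
\Phi(\hat\mu)\le\Phi(\mu)+\sum_{v\in V}\left(\frac1T\sum_{t=1}^T
\Bigl[\sum_i\omega_i\pi_{iv}^tu_{iv}^t
+\mu_v\Bigl(1-\sum_i\omega_iu_{iv}^t\Bigr)\Bigr]-\hat\mu_v\right).
\]
The second claim of Lemma~\ref{lem:coord} now yields \eqref{eq:rate}. Each update
uses three scalar sums, and $\tau_v,\nu_v,\kappa_v$ depend only on the results of
the sums. Hence all nodes have the same output. \qed

\section{Proof of Theorem~\ref{th:wb}}\label{app:wb}

\subsection{Discretization and potentials}

\begin{lemma}\label{lem:pot}
We have $\min_{p\in S_1(V)}F(p)\le F^*+\eta_J$. For all $p\in S_1(V)$ and
$i=1,\dots,m$,
\begin{equation}\label{eq:rep}
f_i(p)=\max_{z\in Z}\{\ip pz-f_i^*(z)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be a random point with mean $x$ whose coordinates differ from those of
$x$ by at most $2^{-j}$. The function $t\mapsto t^{s/2}$ is concave and
subadditive, so for every $y$
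\begin{equation}\label{eq:semi}
\E\,c(X,y)\le\bigl(\|x-y\|^2/k+4^{-j}\bigr)^{s/2}\le c(x,y)+\eta_j .
\end{equation}
Round each point of an optimal measure at random to a vertex of its cell in
$G_J$, preserving the mean. By \eqref{eq:semi}, each transport cost grows by at
most $\eta_J$. This proves the first claim.

The inequality ``$\ge$'' in \eqref{eq:rep} follows from the definition of
$f_i^*$. For the converse we use Kantorovich duality \cite[Theorem~5.10]{Vi}. It
provides a continuous function $\psi$ on the cube such that the vector
$z_v=\min_y\{c(v,y)-\psi(y)\}$ satisfies $f_i(p')\ge\ip{p'}z+\int\psi\,dq_i$ for
all $p'\in S_1(V)$, with equality at $p'=p$. Thus $f_i(p)=\ip pz-f_i^*(z)$. Since
$0\le c\le1$, we may add a constant to $\psi$ so that $z\in[0,1]^V$. For
$v\in V_j$, $j\ge1$, let $y$ attain the minimum that defines $z_v$. Applying
\eqref{eq:semi} to a random parent of $v$ gives
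\[
-(Dz)_v\le\tfrac12\bigl(c(v^+,y)+c(v^-,y)\bigr)-c(v,y)\le\eta_j .
\]
On $V_0$ we have $Dz\ge0$. Hence $z\in Z$.
\end{proof}

\subsection{Truncation of kinks}

The entries of $\sigma(z)$ can be large for $z\in Z$, whereas agent $0$ is
confined to $[0,1]^V$. The next lemma shows that nothing is lost: cutting off the
large entries does not lower the minimum of a potential.

\begin{lemma}\label{lem:trunc}
If $z\in Z$ and $\xi=\min\{\sigma(z),\one\}$, then $h_0(\xi)\ge\min_vz_v$.
\end{lemma}

\begin{proof}
Put $z_*=\min_vz_v$ and $\tilde z=\sigma^{-1}(\xi)$, so that
$(D\tilde z)_v=\min\{(Dz)_v,(J+1)\eta_v\}$. Let $\beta_j=(J-j)\eta_j\ge0$. Since
$\eta_{j-1}\ge2\eta_j$, we have $\frac12\beta_{j-1}-\eta_j\ge\beta_j$. We prove
by induction on $j$ that
\begin{equation}\label{eq:ind}
\tilde z_v\ge\min\{z_v,\ z_*+\beta_j\}\qquad\text{for all }v\in G_j .
\end{equation}
The case $j=J$ is the lemma.

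On $G_0$ we have $z_v\le1\le(J+1)\eta_0$, so $\tilde z_v=z_v$. Let $j\ge1$. Points
of $G_{j-1}$ satisfy \eqref{eq:ind} because $\beta_j\le\beta_{j-1}$. Let
$v\in V_j$. By the induction hypothesis, $\tilde z\ge z_*$ at both parents of
$v$. There are three cases.
\begin{enumerate}
\item If $(Dz)_v>(J+1)\eta_j$, then $\tilde z_v\ge z_*+(J+1)\eta_j\ge z_*+\beta_j$.
\item If $(D\tilde z)_v=(Dz)_v$ and $\tilde z\ge z$ at both parents, then
$\tilde z_v\ge z_v$.
\item If $(D\tilde z)_v=(Dz)_v$ and $\tilde z<z$ at some parent, then
$\tilde z\ge z_*+\beta_{j-1}$ at that parent. As $(Dz)_v\ge-\eta_j$, we get
$\tilde z_v\ge z_*+\frac12\beta_{j-1}-\eta_j\ge z_*+\beta_j$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Equivalence of the two problems}

For the instance \eqref{eq:inst} the objective is
\[
\Phi(\mu)=\frac1m\sum_{i=1}^m\varphi_i(\mu)+\Gamma(\mu),\qquad
\Gamma(\mu)=\max_{\xi\in[0,1]^V}\{h_0(\xi)-\ip\mu\xi\}.
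\]

\begin{lemma}\label{lem:equiv}
\begin{enumerate}
\item For every $p\in S_1(V)$ there is $\mu\in\R_+^V$ such that
$\Phi(\mu)\le F(p)$ and $\sum_{v\in V_j}\mu_v\le\Lambda\eta_j$ for $j=0,\dots,J$.
\item For every $\mu\in\R_+^V$ we have $F(p(\mu))\le\Phi(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Start a random walk from the distribution $p$, and move to a uniformly chosen
parent until $V_0$ is reached. Let $w_v$ be the probability of visiting $v$. The
level decreases at each move, so $\sum_{v\in V_j}w_v\le1$. Unfolding the
definition of $D$ along the walk gives $\ip pz=\sum_vw_v(Dz)_v$ for all
$z\in\R^V$.

Put $\mu_v=\Lambda\eta_vw_v$ and $C=\sum_v\eta_vw_v$. Then
$\ip\mu{\sigma(z)}=\ip pz+C$ for all $z\in\R^V$. By \eqref{eq:rep},
$\varphi_i(\mu)=f_i(p)+C$ for $i\ge1$. Also
$h_0(\xi)\le\ip p{\sigma^{-1}(\xi)}=\ip\mu\xi-C$, so $\Gamma(\mu)\le-C$. Hence
$\Phi(\mu)\le F(p)$.

2. By the minimax theorem, the optimal value in \eqref{eq:decode} equals
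\[
\max_{z\in Z}\bigl\{\min_vz_v-\ip\mu{\sigma(z)}\bigr\}.
\]
For $z\in Z$, the vector $\xi=\min\{\sigma(z),\one\}$ lies in $[0,1]^V$ and
satisfies $\ip\mu\xi\le\ip\mu{\sigma(z)}$. By Lemma~\ref{lem:trunc}, the
displayed value is therefore at most $\Gamma(\mu)$. This means that
$\ip{p(\mu)}z\le\ip\mu{\sigma(z)}+\Gamma(\mu)$ for all $z\in Z$. Now
\eqref{eq:rep} gives $f_i(p(\mu))\le\varphi_i(\mu)+\Gamma(\mu)$, and we average
over $i=1,\dots,m$.
\end{proof}

\subsection{Parameter estimation}

Apply the first part of Lemma~\ref{lem:equiv} to a minimizer of $F$ on $S_1(V)$.
The resulting vector $\mu$ satisfies $\mu_v\le\Lambda$ and
$\sum_v\mu_v\le2\Lambda$. By \eqref{eq:N}, the three error terms in
\eqref{eq:rate} add up to at most
\[
(J+1)\frac{\eps}{4\Lambda}+2\alpha\tau^0d+86\zeta\Lambda
\le\frac\eps4+\frac\eps8+\frac\eps8 .
\]
Since $\eta_J\le\eps/2$, Lemmas~\ref{lem:equiv} and~\ref{lem:pot} yield
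\[
F(p(\hat\mu))\le\Phi(\hat\mu)\le\min_{p\in S_1(V)}F(p)+\frac\eps2\le F^*+\eps .
\]

It remains to count the sums. We have $\alpha=\cO(L^2)$, $\Lambda=\cO(L)$ and
$\ln(1+16\Lambda/\tau^0)=\cO_k(L)$. As $\eta_J\ge\eps/8$, the right side of
\eqref{eq:N} exceeds $1$. Hence $N_v=\cO_k(L^5\eta_j/\eps)$ on $V_j$, and
$T=\cO_k(L^5/\eps)$. Using $|V_j|\le2^{k(j+1)}$, $k\ge s$ and
$2^J=\cO(\eps^{-1/s})$, we conclude that
\[
3\sum_vN_v=\cO_k\Bigl(\frac{L^5}\eps\sum_{j=0}^J2^{(k-s)j}\Bigr)
=\cO_k\bigl(L^6\eps^{-k/s}\bigr).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $n$ be the largest integer such that $c_0=(4n\sqrt k)^{-s}>24\eps$. Put
$\ell=1/(4n)$ and $N=n^k=\Omega_k(\eps^{-k/s})$, so that $c_0$ is the cost at
distance $\ell$. Split the cube into $N$ equal cubes with centers
$x_1,\dots,x_N$. Node $1$ holds the uniform measure on the centers. For
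$b\in\{-1,1\}^N$, every other node holds the uniform measure $q^b$ on the points
$x_l+b_l\ell e_1$, where $e_1$ is the first basis vector. The $2N$ points
$x_l\pm\ell e_1$ are at distance at least $2\ell$ from each other and at least
$\ell$ from every center.

Put $g(x,y',y)=\frac1mc(x,y')+(1-\frac1m)c(x,y)$. By homogeneity,
$\min_xg(x,y',y)=C_m\,c(y',y)$ for a constant $C_m\le1/m\le1/3$. For any $p$,
gluing two optimal plans gives random points $X\sim p$, $Y'\sim q_1$ and
$Y^b\sim q^b$ with $F(p)=\E\,g(X,Y',Y^b)$. The integrand is always at least
$C_mc_0$. One suitably placed atom in each small cube attains this value, so
$F^*=C_mc_0$. On the event $\|X-Y^b\|\ge\ell$, the integrand is at least
$\frac23c_0\ge F^*+\frac13c_0$. For an $\eps$-barycenter $p$ this implies
\[
\mathbb P\bigl(\|X-Y^b\|\ge\ell\bigr)\le3\eps/c_0<1/8 .
\]

Suppose that $p$ is an $\eps$-barycenter for both $b$ and $b'$. Gluing the two
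couplings along $X$ gives $\|Y^b-Y^{b'}\|<2\ell$, and hence $Y^b=Y^{b'}$, with
probability greater than $3/4$. So $b$ and $b'$ differ in fewer than $N/4$
positions.

By the Gilbert--Varshamov bound, there are at least $e^{N/8}$ sign vectors any
two of which differ in at least $N/4$ positions. Choose $b$ uniformly among them.
Once the randomness of the protocol is fixed, node $1$ has at most $2^B$ possible
outputs, and each is correct for at most one $b$. Thus $2/3\le2^Be^{-N/8}$, which
gives $B=\Omega_k(\eps^{-k/s})$. \qed

\end{document}
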